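# Order-invariant learning without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grant, Meneghel and Tourky derive Dirichlet updating on finite state spaces from five axioms. We determine what remains when their symmetry axiom is removed. Apart from Dirichlet updating, the other four axioms admit exactly one family of rules: the individual ranks the states and reacts more to good news than to bad, with a single bias parameter. With three or more states, weakening linearity to betweenness adds only a reweighting of the states.

We then keep just order invariance, intertemporal coherence and linearity (or betweenness, with three or more states). If such a rule learns a set of full-support i.i.d. laws that lies on no quadric, then it eventually counts observations, up to a vanishing distortion. If updating is also consistent across levels of awareness, the ambiguity of a fixed event in period $t$ is $(c+o(1))/t$, where $c$ is at least the number of past observations that leave the event undecided. This lower bound is attained.

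## 1 Introduction

An individual who keeps discovering new actions and consequences has no fixed probability model to condition on. She needs a rule for revising beliefs, and she would like it to be coherent, to find the truth, and to do so quickly. How much freedom do these demands leave her?

Grant, Meneghel and Tourky [2018], henceforth GMT, propose an imprecise Dirichlet rule for this problem. Their Theorem 4.1 characterizes Dirichlet updating by responsiveness, symmetric treatment of unconsidered states, order invariance, linearity and intertemporal coherence. Their Theorem 4.2 says that the rule learns. Their Corollaries 4.3 and 5.1 say that ambiguity vanishes and opinions merge.

We ask two questions. Can the axioms be weakened? Can another rule of this kind resolve ambiguity faster and still learn? The answers are as follows.

1. *Symmetry cannot be dropped, but it can fail in only one way.* Without it, the reaction to an observation could depend on the period, on the state observed and on the state previously believed. The other four axioms reduce all this freedom to two numbers and a linear order on the states (Theorem 3.2). No order is assumed. An arbitrarily small bias can make all opinions merge exponentially fast on a false belief (Proposition 5.1).

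2. *Linearity is close to a normalization.* With at least three states, replacing it by betweenness adds only period-dependent weights on the states (Theorem 3.4).

3. *Learning forces counting.* Drop responsiveness as well. A rule that learns enough i.i.d. laws must eventually report empirical counts plus a fixed offset, up to a vanishing distortion (Theorem 4.2). On $k$ states, $k(k+1)/2$ generic laws are enough.

4. *The speed cannot be improved.* For the rules in item 3, applied consistently across levels of awareness, $t$ times the ambiguity of a fixed event converges along every sample path. We identify the limit and its least possible value (Theorem 5.2). The conclusion fails if any of the three remaining axioms is dropped.

Three lines of work are related. The first characterizes counting rules. Besides GMT, it includes Johnson's sufficientness postulate [Zabell, 1982] and the similarity-weighted frequencies of Billot, Gilboa, Samet and Schmeidler [2005]. We assume neither sufficientness nor their concatenation axiom for databases, and our biased rules violate both.

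The second studies non-Bayesian rules that are insensitive to how evidence is ordered or divided. Cripps [2018] and Chauvin [2021] represent such rules as Bayesian after a relabeling of beliefs. Our rules may depend on the date, and we determine the beliefs themselves. Noor and Yang [2026] also apply projective geometry to updating.

The third is in mathematical physics. The weights in Definition 3.1 are entries of the stochastic $R$-matrix of the coloured six-vertex model [Kuniba, Mangazeev, Maruyama and Okado, 2016; Borodin and Wheeler, 2018], and their order invariance is a form of the property known there as fusion. Martin and Rowell [2021] classify charge-conserving solutions of the constant Yang–Baxter equation, a different system, by reduction to triples. We claim no novelty for the weights. To our knowledge, their necessity under GMT's axioms is new, as are Theorems 3.4, 4.2 and 5.2.

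Section 2 sets out the model. Sections 3 and 4 treat internal and external consistency, Section 5 treats merging, and Section 6 offers an interpretation. Proofs are in the Appendix.

## 2 The inference problem

### 2.1 Conceivable states

We use GMT's framework. There are nonempty finite sets of actions $A_0\subseteq A_1\subseteq\cdots$. In period $t\ge1$ the individual sees the consequence of every action in $A_t$. The finite set $C_t$ contains the consequences known at the outset (at least one), those seen by period $t$, and a symbol $\theta$ for anything else. The conceivable state space is $S_t=C_t^{A_t}$.

For $\tau\le t$, the surjection $\varphi_{t:\tau}\colon S_t\to S_\tau$ forgets the actions outside $A_\tau$ and replaces consequences outside $C_\tau$ by $\theta$. The set $H_t\subseteq(S_t)^t$ consists of the histories whose $j$th entry agrees on $A_j$ with the $j$th observation, for each $j\le t$.

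### 2.2 Rules for revising beliefs

Fix a finite set $S$ with $k\ge2$ elements. Beliefs $\pi\in\Delta(S)$ are row vectors, $\delta_s$ is the point mass at $s$, and $\mathbf 1$ is the column of ones. For $x\in\mathbb R^S$, write $x(E)=\sum_{s\in E}x_s$ and, when $x\mathbf 1>0$, write $[x]=x/(x\mathbf 1)$. A path $f=(f_1,\dots,f_n)$ in $S$ has count vector $n_f=\sum_j\delta_{f_j}$.

A *rule* on $S$ specifies, for each $t\ge0$, the belief $\rho_t(\pi;f)\in\Delta(S)$ reached from the belief $\pi$ in period $t$ after observing the nonempty path $f$. On a single state space, GMT's axioms read as follows.

**Axiom 1 (Responsiveness).** $\{f_1,\dots,f_n\}\subseteq\operatorname{supp}\rho_t(\pi;f)\subseteq\operatorname{supp}\pi\cup\{f_1,\dots,f_n\}$.

**Axiom 2 (Symmetric treatment).** For $s\notin\operatorname{supp}\pi$, the number $\rho_t(\pi;s)(s)$ depends only on $t$.

**Axiom 3 (Invariance).** Permuting $f$ does not change $\rho_t(\pi;f)$.

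**Axiom 4 (Linearity).** The map $\pi\mapsto\rho_t(\pi;f)$ is affine.

**Axiom 5 (Intertemporal coherence).** If $f$ has length $n$, then $\rho_t(\pi;f,f')=\rho_{t+n}(\rho_t(\pi;f);f')$.

GMT's characterization yields the *Dirichlet rule*
$$\rho_t(\pi;f)=\frac{(\alpha+t)\pi+n_f}{\alpha+t+n},\qquad\alpha\ge0.$$
They also impose Axiom 2 across state spaces, which makes $\alpha$ common to all of them. We shall need one weaker axiom.

**Axiom 4′ (Betweenness).** For all $t,\pi,\pi',f$ and $\beta\in(0,1)$, there is $\beta'\in(0,1)$ with
$$\rho_t(\beta\pi+(1-\beta)\pi';f)=\beta'\rho_t(\pi;f)+(1-\beta')\rho_t(\pi';f).$$

Under betweenness, sets of beliefs with the same convex hull are revised into sets with the same convex hull. It is therefore a natural requirement when sets of beliefs represent unanimity preferences. Bayes' rule with positive likelihoods satisfies it, but is generally not linear.

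## 3 Internal consistency

### 3.1 Dropping symmetric treatment

For $0<q<1$, let $\gamma(x)=(1-q^x)/(1-q)$. For $q=1$, let $\gamma(x)=x$.

**Definition 3.1.** Take $\alpha\ge0$, $q\in(0,1]$ and a linear order $\succ$ on $S$. Set
$$a_t=\frac1{\gamma(\alpha+t+1)},\qquad b_t=\frac{q^{\alpha+t}}{\gamma(\alpha+t+1)}.\tag{1}$$
The *ranked Dirichlet rule* processes observations one at a time. When a period-$t$ belief is revised on observing $s$, each state below $s$ passes the fraction $a_t$ of its probability to $s$. Each state above $s$ passes the fraction $b_t$.

For $q=1$ this is the Dirichlet rule. For $q<1$, good news moves beliefs more than bad news does.

Call $B\subseteq S$ an *upper set* if $s\succ r\in B$ implies $s\in B$. Beliefs are determined by their values on upper sets. For a path $f$ of length $n$, these values are
$$\rho_t(\pi;f)(B)=\frac{\gamma(n_f(B))+q^{n_f(B)}\,\gamma(\alpha+t)\,\pi(B)}{\gamma(\alpha+t+n)}.\tag{2}$$

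**Theorem 3.2.** *Let $k\ge2$. A rule satisfies Axioms 1, 3, 4 and 5 if and only if it is a ranked Dirichlet rule. The parameters $\alpha$ and $q$ are unique, and so is $\succ$ when $q<1$.*

Thus Axiom 2 is not redundant, but much less suffices in its place.

**Corollary 3.3.** *A rule satisfying Axioms 1, 3, 4 and 5 is a Dirichlet rule under either of the following conditions.*

1. *There are one period $t\ge1$ and one pair $r\ne s$ with $\rho_t(\delta_r;s)(s)=\rho_t(\delta_s;r)(r)$.*
2. *$S=C^A$ with $|C|,|A|\ge2$, and the revised marginal for each action depends only on the period, that action's initial marginal and its observed consequences.*

The second condition derives symmetry from the product structure of the conceivable state space.

### 3.2 Weakening linearity

**Theorem 3.4.** *Let $k\ge3$. A rule satisfies Axioms 1, 3, 4′ and 5 if and only if there are a ranked Dirichlet rule $\bar\rho$ and diagonal matrices $D_0,D_1,\dots$ with positive diagonals such that, for every path $f$ of length $n$,*
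$$\rho_t(\pi;f)=\big[\,\bar\rho_t([\pi D_t^{-1}];f)\,D_{t+n}\big].$$

No continuity is assumed. With $q=1$, $\alpha=0$ and $D_t=D$, we get $\rho_0(\pi;f)=[n_fD]$, a weighted frequency of the kind studied by Billot et al. [2005].

## 4 External consistency

We now discard Axioms 1 and 2 and ask instead that the rule find the truth.

**Definition 4.1.** A rule *learns $p\in\Delta(S)$ from $\pi$* if $\rho_0(\pi;Y_1,\dots,Y_t)\to p$ in probability when the $Y_j$ are i.i.d. with law $p$.

A subset of $\Delta(S)$ *lies on a quadric* if some nonzero quadratic form on $\mathbb R^S$ vanishes on it. A nonempty open subset lies on no quadric. Neither does a generic set of $k(k+1)/2$ points.

**Theorem 4.2.** *Suppose that a rule satisfies Axioms 3 and 5. Suppose also that it satisfies Axiom 4, or that $k\ge3$ and it satisfies Axiom 4′. The following statements are equivalent.*

1. *For some $\pi_0$, the set of full-support laws learned from $\pi_0$ lies on no quadric.*
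2. *The rule learns every law from every initial belief.*
3. *There are $t_0$, invertible matrices $L_t\to I$ and a bounded function $m\colon\Delta(S)\to\mathbb R^S$ with $m(\pi)\mathbf 1=0$ such that, for every $\pi$ and every path $f$ of length $t\ge t_0$,*
$$\rho_0(\pi;f)=\big[(n_f+m(\pi))L_t\big].\tag{3}$$

The first statement may concern just one initial belief and the typical samples of finitely many laws. The third is an exact formula for all initial beliefs and all long paths. It places beliefs uniformly within $o(1)$ of empirical frequencies. Such a rule therefore has the same limits as the Dirichlet rule for every data generating process on $S$, including GMT's conditionally exchangeable ones.

The word "quadric" cannot be replaced by "hyperplane."

**Example 4.3.** Let $S=\{0,1,2\}$, and read a state as the sum of two stored binary tokens. On observing $s$ from period $t$, create a token equal to 1 with probability $s/2$. With probability $2/(t+3)$, let it replace a stored token chosen at random. These Markov transitions define a rule satisfying Axioms 4 and 5.

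Of two successive new tokens, each is the only new one retained with probability $2(t+2)/((t+3)(t+4))$. In either case the surviving old token is chosen uniformly. Hence Axiom 3 holds.

Starting from period 0, the stored pair is uniform among all pairs of tokens so far. Under an i.i.d. law $p$, beliefs thus converge to the binomial law with two trials and success probability $p_1/2+p_2$. The rule learns exactly the binomial laws. They span $\mathbb R^S$ and lie on the quadric $p_1^2=4p_0p_2$.

## 5 Merging of opinions

Fix a sample path and a rule $\rho^{S_t}$ on each conceivable state space. Call this family *awareness consistent* if, for all $\tau\le t$ and all $j,\pi,f$,
$$\varphi_*\,\rho_j^{S_t}(\pi;f)=\rho_j^{S_\tau}(\varphi_*\pi;\varphi f),\qquad\varphi=\varphi_{t:\tau}.$$
Here $\varphi_*$ takes image measures and $\varphi f$ is the image path. The condition says that describing states more finely does not alter how old events are updated. GMT's family has this property.

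As in GMT, the assessment in period $t$ is
$$\mathcal P_t=\{\rho_0^{S_t}(\pi;h):\pi\in\Delta(S_t),\ h\in H_t\}.$$
Fix $\tau\ge1$ and $E\subseteq S_\tau$. For $t\ge\tau$, the *ambiguity* $\operatorname{Amb}_t(E)$ is the supremum minus the infimum of the probability of $\varphi_{t:\tau}^{-1}(E)$ over $\mathcal P_t$.

We first show that confidence and agreement are no evidence of learning.

**Proposition 5.1.** *For every sample path, $\alpha\ge0$ and $q\in(0,1)$, there is an awareness consistent family of ranked Dirichlet rules with these parameters. In every such family:*

1. *any two weights given to previously unconsidered states in the same period differ by less than $1-q$;*
2. *if the top state of $S_\tau$ occurs $N$ times in periods $\tau,\dots,t$, then every belief in $\mathcal P_t$ gives it probability at least $1-q^N$, and $\operatorname{Amb}_t(E)\le q^N$ for all $E\subseteq S_\tau$.*

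Suppose the top state has limiting frequency $1/100$. All opinions then merge exponentially fast on the belief that it is certain. So the conclusion of GMT's Theorem 4.2 can fail under an arbitrarily small violation of Axiom 2, with their other axioms holding exactly.

A rule that learns cannot be so quick. Say that an observation *leaves $E$ undecided* if it is compatible both with a state in $E$ and with a state in $S_\tau\setminus E$. Let $u(E)$ be the number of such observations. For a nontrivial event concerning only an action discovered in period $\tau$, we have $u(E)=\tau-1$.

**Theorem 5.2.** *Take an awareness consistent family whose rule on $S_\tau$ satisfies the hypotheses and the equivalent statements of Theorem 4.2. Whatever the sample path, for every $E\subseteq S_\tau$,*
$$\lim_{t\to\infty}t\operatorname{Amb}_t(E)=u(E)+\sup_{\pi,\pi'}\big(m(\pi)-m(\pi')\big)(E).\tag{4}$$
*In particular, the limit is finite and at least $u(E)$. Moreover, uniformly over beliefs on $S_\tau$ and paths $f$ of length $t$,*
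$$t\big(\rho_0(\pi;f)-\rho_0(\pi';f)\big)\to m(\pi)-m(\pi').\tag{5}$$

For GMT's rule and a nontrivial event, $\operatorname{Amb}_t(E)=(u(E)+\alpha)/(t+\alpha)$. The lower bound is thus attained at $\alpha=0$. By (5), two experts who share a rule covered by the theorem either agree exactly from period $t_0$ on, or disagree at the exact order $1/t$.

**Remark 5.3.** Each of Axioms 3, 4′ and 5 is needed. Each family below is awareness consistent, learns every law and satisfies the other two axioms.

- *Without Axiom 3.* Move the belief toward each observation with weight $w_t=(t+2)^{-1/2}$. The mean squared error satisfies $e_{t+1}\le(1-w_t)e_t+w_t^2$, so it vanishes. Ambiguity is at most $\prod_{j=\tau}^{t-1}(1-w_j)=O(e^{-\sqrt t})$.
- *Without Axiom 5.* Put $\rho_t(\pi;f)=\varepsilon_n\pi+(1-\varepsilon_n)n_f/n$, with $\varepsilon_n\to0$ arbitrarily slowly. Nontrivial events have ambiguity at least $\varepsilon_t$.
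- *Without Axiom 4′.* Use the orders constructed in the proof of Proposition 5.1. Take increasing homeomorphisms $\phi_t$ of $[0,1]$ that converge uniformly to the identity and, for large $t$, have slope $e^{-t}$ within $t^{-1/3}$ of $1/2$. Define $\Phi_t(\pi)(B)=\phi_t(\pi(B))$ on upper sets. With $\bar\rho$ a Dirichlet rule, put $\rho_t(\pi;f)=\Phi_{t+n}(\bar\rho_t(\Phi_t^{-1}\pi;f))$. An upper set with empirical frequency $1/2+o(t^{-1/3})$ has ambiguity $O(e^{-t})$.

## 6 Interpretation

A linear, responsive rule describes a memory that holds one state and sometimes overwrites it with the latest observation. The belief is the law of the stored state. The Dirichlet rule with $\alpha=0$ is then reservoir sampling [Vitter, 1985], under which all past observations are equally likely to be remembered.

Theorem 3.2 identifies the only alternative that has no order effects. When $\alpha=0$, formula (2) says that the $j$th best of the first $n$ observations is remembered with probability $q^{j-1}/\gamma(n)$. This is rank-dependent weighting in the sense of Quiggin [1982], and it produces an asymmetry between good and bad news like that reported by Eil and Rao [2011]. Here, however, no payoffs were specified. Both the ranking and the geometric weights follow from the axioms.

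## Appendix

Write $U_{t,s}(\pi)=\rho_t(\pi;s)$. Under Axiom 5 these maps determine the rule, and Axiom 3 is equivalent to
$$U_{t+1,u}\circ U_{t,s}=U_{t+1,s}\circ U_{t,u}\quad\text{for all }t,s,u.\tag{6}$$

### A Proofs of Subsection 3.1

Axiom 1 gives $U_{t,r}(\delta_r)=\delta_r$. Applying Axioms 1 and 5 to $\rho_{t-1}(\delta_r;r,s)$ then gives
$$\operatorname{supp}U_{t,s}(\delta_r)=\{r,s\}\qquad(t\ge1).\tag{7}$$

**Proof of Theorem 3.2.** *Sufficiency.* A ranked Dirichlet rule satisfies Axioms 4 and 5 by construction. Axiom 1 holds because $0<b_t\le a_t\le1$, with $a_t<1$ for $t\ge1$.

Let $B$ be an upper set. For a period-$t$ belief $\pi$, put $y=\gamma(\alpha+t)\pi(B)$. We have $\gamma(x+1)=1+q\gamma(x)=\gamma(x)+q^x$. Hence the next value of $y$ is $1+qy$ if the observation lies in $B$, and is $y$ otherwise. Iteration gives (2), and so Axiom 3 holds.

*Necessity.* For $r\ne s$, let $w_t(r,s)\in(0,1]$ be the probability of $s$ under $U_{t,s}(\delta_r)$. These numbers determine the rule. By (7), they are less than 1 for $t\ge1$.

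*Step 1: one pair.* Fix two states and write $a_t=w_t(r,s)$ and $b_t=w_t(s,r)$, labeling them so that $a_1\ge b_1$. Compare the paths $(r,s)$ and $(s,r)$, starting first from $\delta_r$ and then from $\delta_s$. For all $t\ge0$,
$$a_{t+1}=a_t(1-b_{t+1}),\qquad b_{t+1}=b_t(1-a_{t+1}).\tag{8}$$
Substituting each equation into the other yields
$$1-a_t=(1-a_tb_t)(1-a_{t+1}),\qquad1-b_t=(1-a_tb_t)(1-b_{t+1}).\tag{9}$$
So $q=(1-a_t)/(1-b_t)\in(0,1]$ is constant over $t\ge1$. The first equation in (8) becomes
$$1/a_{t+1}=1+q/a_t\qquad(t\ge0).$$

If $q<1$, then $b_1>0$ gives $1/a_1<1/(1-q)$, and hence $1/a_0<1/(1-q)$. Also $1/a_0\ge1$. For every value of $q$, there is therefore a unique $\alpha\ge0$ with $1/a_0=\gamma(\alpha+1)$. The recursion now gives the formula for $a_t$ in (1). The formula for $b_t$ follows from the definition of $q$ when $t\ge1$, and from (8) when $t=0$.

*Step 2: all pairs have the same parameters.* Let $r,s,u$ be distinct. Starting from $\delta_r$, compare the probability of $r$ after $(s,u)$ and after $(u,s)$. For $t\ge1$,
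$$\frac{1-w_t(r,s)}{1-w_{t+1}(r,s)}=\frac{1-w_t(r,u)}{1-w_{t+1}(r,u)}.$$
By (9), the product $a_tb_t$ is the same for pairs that share a state, and so for all pairs. By (8),
$$a_2b_2=a_1b_1(1-a_2-b_2+a_2b_2),$$
so $a_2+b_2$ is also common to all pairs. Since $a_2\ge b_2$, the numbers $a_2$ and $b_2$ are common. They determine $q$ and $\alpha$.

*Step 3: transitivity.* If $q=1$, any order will do. Otherwise, define $s\succ r$ to mean $w_1(r,s)=a_1$. Exactly one of $s\succ r$ and $r\succ s$ holds for each pair. If $\succ$ is not transitive, there are states with $s\succ r$, $u\succ s$ and $r\succ u$.

Start from $\delta_r$ in period 1. The probability of $s$ is $a_1(1-a_2)$ after $(s,u)$, and $(1-b_1)a_2+b_1b_2$ after $(u,s)$. Since $a_2=a_1(1-b_2)$, the first minus the second equals
$$-(a_1-b_1)(a_2-b_2)\ne0.$$
This contradicts Axiom 3. The construction also proves the uniqueness claims. ∎

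**Proof of Corollary 3.3.** In case 1, $a_t=b_t$ gives $q^{\alpha+t}=1$, so $q=1$.

In case 2, choose two actions and two consequences, labeled 0 and 1, and hold all other coordinates fixed. The marginal for the first action gives $w_1(00,11)=w_1(01,10)$. The marginal for the second gives $w_1(01,10)=w_1(11,00)$. Case 1 applies. ∎

### B Proof of Subsection 3.2

We need a version of the fundamental theorem of projective geometry, and include its proof.

**Lemma B.1.** *Let $U\colon\Delta(S)\to\Delta(S)$ have an image that spans $\mathbb R^S$. Suppose $U$ is affine, or that $k\ge3$ and $U$ satisfies betweenness. Then $U(\pi)=[\pi K]$ for an invertible nonnegative matrix $K$, unique up to a positive factor.*

**Proof.** For uniqueness, evaluation at point masses shows that corresponding rows of two such matrices are positively proportional. Evaluation at the uniform belief shows that the factors agree. Existence is immediate in the affine case.

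Under betweenness, induction on the support shows that $U(\pi)$ is a convex combination, with positive weights, of the $U(\delta_r)$ with $r\in\operatorname{supp}\pi$. The vectors $U(\delta_r)$ therefore form a basis. Let $R$ have these rows. Put $\Phi(\pi)=[U(\pi)R^{-1}D]$, choosing the positive diagonal matrix $D$ so that $\Phi$ fixes the uniform belief. Then $\Phi$ preserves supports and satisfies betweenness. It suffices to show that $\Phi$ is the identity, since we may then take $K=D^{-1}R$.

Extend $\Phi$ to nonzero $x\ge0$ by $\Phi(x)=\Phi([x])$. Splitting $x$ into its parts on and off $\{r,s\}$ shows that, when $x_r,x_s>0$,
$$\Phi(x)_r/\Phi(x)_s=\phi_{rs}(x_r/x_s)$$
for a positive function $\phi_{rs}$ with $\phi_{rs}(1)=1$. For distinct $r,s,u$, we have $\phi_{rs}(y)\phi_{su}(z)=\phi_{ru}(yz)$. Setting $y=1$ or $z=1$ shows that all these functions equal one function $\phi$.

On three coordinates, apply betweenness to $(y,1,0)+(z,0,1)$. It shows that $(\phi(y+z),1,1)$ is a linear combination of $(\phi(y),1,0)$ and $(\phi(z),0,1)$. Thus $\phi$ is additive. Being positive, it is increasing, so $\phi(y)=y$. ∎

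Suppose the maps $U_{t,s}$ are represented in this way, from some period on, by matrices $K_t(s)$ of determinant 1. Then (6) and the uniqueness in the lemma give, for those periods,
$$K_t(s)K_{t+1}(u)=K_t(u)K_{t+1}(s).\tag{10}$$

**Proof of Theorem 3.4.** The bijections $\pi\mapsto[\pi D_t]$ and their inverses preserve supports and betweenness. This proves sufficiency.

For necessity, (7) and Lemma B.1 represent $U_{t,s}$, for $t\ge1$, by a matrix $K_t(s)$. Its diagonal and its column $s$ are positive, and its other entries vanish. Its determinant is positive, and we scale it to 1.

*Step 1: period 0.* If (7) also holds at $t=0$ for all pairs, define $K_0(s)$ in the same way and put $t_*=0$.

Otherwise, $U_{0,s}(\delta_r)=\delta_s=U_{0,s}(\delta_s)$ for some $r\ne s$. By (6) and the injectivity of $U_{1,s}$, we get $U_{0,u}(\delta_r)=U_{0,u}(\delta_s)$ for every $u$. By Axiom 1, both equal $\delta_u$. In particular $U_{0,s'}(\delta_r)=\delta_{s'}$ for every $s'\ne r$, so the argument can be repeated with $s'$ in place of $s$. Thus $U_{0,u}$ sends every point mass to $\delta_u$, and by betweenness it is constant. In this case put $t_*=1$ and $D_0=I$.

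*Step 2: finding the weights.* We use the extreme-point argument familiar from the theorem of Choquet and Deny [1960]. For $t\ge t_*$, the matrix $M_t=\sum_sK_t(s)$ has positive entries. Let $\mathcal H$ be the set of sequences $(h_t)_{t\ge t_*}$ of nonnegative columns satisfying
$$h_t=M_th_{t+1},\qquad\mathbf 1^{\top}h_{t_*}=1.$$
Positivity of $M_{t_*}\cdots M_{t-1}$ bounds each $h_t$. Solutions up to any finite horizon exist by backward recursion, so a diagonal argument shows that $\mathcal H$ is nonempty. It is convex and compact in the product topology. By the Krein–Milman theorem it has an extreme point $h$. Every $h_t$ is strictly positive, because $h_{t+1}\ne0$.

For each $s$, put $g_t^s=K_t(s)h_{t+1}$. By (10),
$$M_tg_{t+1}^s=K_t(s)M_{t+1}h_{t+2}=g_t^s.$$
So each $g^s$ is a positive multiple of an element of $\mathcal H$, and $\sum_sg^s=h$. Extremality gives $g^s=\lambda_sh$ with $\lambda_s>0$.

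Set $D_t=\operatorname{diag}(h_t)^{-1}$ for $t\ge t_*$. The matrices $\lambda_s^{-1}D_tK_t(s)D_{t+1}^{-1}$ have row sums 1. Hence the rule
$$\bar\rho_t(\pi;f)=\big[\rho_t([\pi D_t];f)D_{t+n}^{-1}\big]$$
has affine one-step maps for $t\ge t_*$. If $t_*=1$, its period-0 maps are constant and so also affine. It inherits Axioms 1, 3 and 5, and Theorem 3.2 applies. ∎

### C Proof of Section 4

**Lemma C.1.** *Let $O\subseteq\Delta(S)$ lie on no quadric, and let $K_t$ be $k\times k$ matrices. Suppose that for each $p\in O$ there are $x_t(p)\to p$, $y_t(p)\to p$ and $c_t(p)>0$ with $x_t(p)K_t=c_t(p)y_t(p)$. Then suitable positive multiples of $K_t$ converge to $I$.*

**Proof.** The set $O$ contains a basis $p^1,\dots,p^k$, since otherwise the square of a nonzero linear form would vanish on it. Given $i\ne j$, some $p=\sum_l a^lp^l$ in $O$ has $a^ia^j\ne0$, since this product is a nonzero quadratic form in $p$.

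For large $t$, write $x_t(p)=\sum_l a_t^lx_t(p^l)$ and $y_t(p)=\sum_l b_t^ly_t(p^l)$. Then $a_t^l,b_t^l\to a^l$ and $a_t^lc_t(p^l)=b_t^lc_t(p)$. Hence $c_t(p^i)/c_t(p^j)\to1$. It follows that $x_t(p^l)K_t/c_t(p^1)\to p^l$ for every $l$, so $K_t/c_t(p^1)\to I$. ∎

**Proof of Theorem 4.2.** The law of large numbers gives $[3\Rightarrow2]$, and $[2\Rightarrow1]$ is immediate. We prove $[1\Rightarrow3]$. Let $O$ be the set in statement 1. By Axiom 3, we may write $\rho_0(\pi_0;f)=\beta(n_f)$.

*Step 1: late revisions are close to the identity.* Fix $p\in O$, and let $Z_t$ be the count vector of $t$ draws from $p$. For each $s$ and $\varepsilon>0$,
$$p_s\Pr\big(\|\beta(Z_t+\delta_s)-p\|>\varepsilon\big)\le\Pr\big(\|\beta(Z_{t+1})-p\|>\varepsilon\big)\to0.$$
Since $p$ has full support, we can choose count vectors $n_t(p)$ of total $t$ such that
$$n_t(p)/t\to p,\qquad\beta(n_t(p))\to p,\qquad\beta(n_t(p)+\delta_s)\to p\ \text{ for all }s.\tag{11}$$

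We have $U_{t,s}(\beta(n_t(p)))=\beta(n_t(p)+\delta_s)$, and $O$ spans $\mathbb R^S$. So the image of $U_{t,s}$ spans $\mathbb R^S$ for large $t$. By Lemmas B.1 and C.1, $U_{t,s}$ is then represented by an invertible nonnegative matrix $K_t(s)$, with $K_t(s)\to I$. We may rescale so that these matrices have determinant 1 for all $t\ge t_0\ge1$ and still converge to $I$. Then (10) holds for $t\ge t_0$.

*Step 2: beliefs are ratios of polynomials in the counts.* Fix a state $o$. Put
$$G_{t_0}=I,\qquad G_{t+1}=G_tK_t(o),\qquad T_s=K_{t_0}(s)K_{t_0}(o)^{-1}.$$
Repeated use of (10) gives $G_tK_t(s)=T_sG_{t+1}$. Substituting this back into (10) shows that the $T_s$ commute. Moreover,
$$G_t^{-1}T_sG_t=K_t(s)K_t(o)^{-1}\to I.$$
So $T_s$ has the characteristic polynomial of the identity. Therefore $T_s=\exp N_s$ for commuting nilpotent matrices $N_s$, with $N_o=0$.

Define $T(x)=\exp(\sum_sx_sN_s)$. Its entries are polynomials in $(x_s)_{s\ne o}$. Below, polynomials in $x$ are always polynomials in these $k-1$ variables, which also serve as coordinates on $\Delta(S)$. For $t\ge t_0$ and a path $f$ of length $n$, the map $\rho_t(\cdot\,;f)$ is represented by the nonnegative matrix $G_t^{-1}T(n_f)G_{t+n}$.

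Let $z(\pi)$ be the belief reached from $\pi$ in period 0 after $t_0$ observations of $o$. Take $f$ of length $t\ge t_0$. Placing these $t_0$ observations after $f$ or before it gives the same belief, so
$$\big[\rho_0(\pi;f)G_t^{-1}G_{t+t_0}\big]=\big[z(\pi)T(n_f)G_{t+t_0}\big].$$
Consequently,
$$z(\pi)T(n_f)G_t\ \text{ is a positive multiple of }\ \rho_0(\pi;f).\tag{12}$$

Put $\Psi(x)=z(\pi_0)T(x)$ and $\Gamma_t(x)=\lambda_t\Psi(tx)G_t$, choosing $\lambda_t>0$ so that the coefficient vector of $\Gamma_t$ has norm 1. The degrees are bounded. Along a subsequence, $\Gamma_t$ therefore converges to a nonzero vector of polynomials $\Gamma$. Write $g=\Gamma\mathbf 1$. By (12), $\Gamma\ge0$ on $\Delta(S)$, so $g\not\equiv0$. By (11) and (12),
$$\Gamma(p)=g(p)\,p\qquad(p\in O).\tag{13}$$

*Step 3: $g$ is positive at every full-support law.* For large $t$, write $t=i+j$ with $i=\lfloor t/2\rfloor\ge t_0$. For $x,y\in\Delta(S)$,
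$$\Gamma_t\Big(\frac{ix+jy}{t}\Big)\mathbf 1=\sum_{s\in S}\lambda_t\big(\Psi(ix)G_i\big)_s\,\big(G_i^{-1}T(jy)G_t\mathbf 1\big)_s.$$
When $ix$ and $jy$ are count vectors, every summand is nonnegative, by Step 2. The summands are thus uniformly bounded on grids that become dense in $\Delta(S)^2$. Their degrees are bounded, so their coefficients are bounded too. Otherwise, a normalized limit would be a nonzero polynomial vanishing on $\Delta(S)^2$.

Pass to a further subsequence along which each summand converges. Each limit is nonnegative on $\Delta(S)^2$. It is still the product of a polynomial in $x$ and a polynomial in $y$, because coefficient matrices of rank at most one form a closed set. Hence
$$g\Big(\frac{x+y}2\Big)=\sum_s\xi_s(x)\eta_s(y),$$
with nonnegative summands, at least one of which is not identically zero. Fix such an $s$ and a full-support $p$. The polynomial $d\mapsto\xi_s(p+d)\eta_s(p-d)$ is nonzero on $\{d:d\mathbf 1=0\}$. Choose $d$ at which it does not vanish, small enough that $p\pm d\in\Delta(S)$. This gives $g(p)>0$.

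Since $O$ lies on no quadric, (13) now implies that
$$Q(\Gamma)\not\equiv0\quad\text{for every nonzero quadratic form }Q\text{ on }\mathbb R^S.\tag{14}$$

*Step 4: the polynomials are affine.* Let $V$ be the span of the coordinates of $\Psi$. It has dimension at most $k$. Since $\partial_s\Psi=\Psi N_s$, it is closed under differentiation. It is nonzero, so it contains 1.

Choose a basis $(v_l)$ of $V$ by successively extending bases of its subspaces of degree at most $0,1,2,\dots$. The leading homogeneous parts $\bar v_l$ are linearly independent. Their span $W$ contains the leading part of every nonzero element of $V$. Also $t^{-\deg v_l}v_l(tx)\to\bar v_l(x)$. Each coordinate of $\Gamma_t$ is a combination of these rescaled polynomials, with coefficients that stay bounded because the limits are independent. So every coordinate of $\Gamma$ belongs to $W$.

By (14), these $k$ coordinates are linearly independent. They therefore form a basis of $W$, and $\dim V=k$. By (14) again, no linearly independent elements of $W$ satisfy a nontrivial homogeneous quadratic identity.

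Suppose $V$ contains a polynomial of degree at least two. Differentiating, we find one of degree exactly two. Its leading part $R$ belongs to $W$, as do the first partial derivatives of $R$. Let $\ell_1,\dots,\ell_d$ be a basis for the span of those derivatives. Diagonalizing $R$ shows that $R=\widetilde R(\ell_1,\dots,\ell_d)$ for a quadratic form $\widetilde R$. The independent elements $1,\ell_1,\dots,\ell_d,R$ of $W$ then satisfy
$$1\cdot R-\widetilde R(\ell_1,\dots,\ell_d)=0,$$
a contradiction. Thus $V$ is exactly the space of affine polynomials.

*Step 5: the representation.* By Step 4,
$$\Psi(x)=e_o+\sum_{s\ne o}x_se_s,$$
where $e_o=z(\pi_0)$ and $e_s=e_oN_s$ for $s\ne o$. These $k$ vectors form a basis, since $\dim V=k$. The second derivatives of $\Psi$ vanish, so $e_sN_u=0$ for all $s\ne o$ and all $u$. Hence $e_sT(x)=e_s$ for $s\ne o$.

Define the invertible matrix $B_t$ by
$$xB_t=(x\mathbf 1)e_o+t\sum_{s\ne o}x_se_s.$$
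If $x\mathbf 1=t$, then $xB_t=t\Psi(x)$. So, by (12), $n_t(p)B_tG_t$ is a positive multiple of $\beta(n_t(p))$. By (11) and Lemma C.1, suitable positive multiples $L_t$ of $B_tG_t$ converge to $I$.

For $z\in\Delta(S)$, write $z=\sum_sc_s(z)e_s$. The number $c_o(z)=zB_t^{-1}\mathbf 1$ is a positive multiple of $zG_tL_t^{-1}\mathbf 1$. The row $zG_t$ is nonnegative and nonzero, and the column $L_t^{-1}\mathbf 1$ is strictly positive for large $t$. Thus $c_o>0$ on the compact set $\Delta(S)$. Put
$$m(\pi)_s=\frac{c_s(z(\pi))}{c_o(z(\pi))}\quad(s\ne o),\qquad m(\pi)_o=-\sum_{s\ne o}m(\pi)_s.$$
This function is bounded, and $z(\pi)T(n_f)=c_o(z(\pi))\,\Psi(n_f+m(\pi))$. Substitution in (12) gives (3). ∎

### D Proofs of Section 5

**Proof of Proposition 5.1.** Order $S_0$ arbitrarily. Given the order on $S_{t-1}$, rank the fibers of $\varphi_{t:t-1}$ as their images are ranked, and order each fiber arbitrarily. Preimages of upper sets under every $\varphi_{t:\tau}$ are then upper sets. Formula (2) gives awareness consistency.

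The weight given to an unconsidered state lies in $[b_t,a_t]$, and
$$a_t-b_t=(1-q)\frac{\gamma(\alpha+t)}{\gamma(\alpha+t+1)}<1-q.$$
For part 2, compute on $S_\tau$, as awareness consistency permits. The top state forms an upper set. By (2), its probability is at least $\gamma(N)/\gamma(\alpha+t)\ge1-q^N$. The bound on ambiguity follows. ∎

**Proof of Theorem 5.2.** Let $F_j\subseteq S_\tau$ be the set of states compatible with observation $j$. It is a singleton for $j\ge\tau$. The image of $H_t$ under $\varphi_{t:\tau}$ is $F_1\times\dots\times F_t$. By awareness consistency, the image of $\mathcal P_t$ is
$$\{\rho_0^{S_\tau}(\pi;f):\pi\in\Delta(S_\tau),\ f\in F_1\times\dots\times F_t\}.$$

Fix $f_j^*\in F_j$ for every $j$. Put $\bar x_t=t^{-1}\sum_{j\le t}\delta_{f_j^*}$ and $\Lambda_t(x)=[xL_t]$. By (3), for large $t$ this image equals $\{\Lambda_t(\bar x_t+d/t):d\in\mathcal D\}$, where
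$$\mathcal D=\Big\{m(\pi)+\sum_{j<\tau}(\delta_{f_j}-\delta_{f_j^*}):\pi\in\Delta(S_\tau),\ f_j\in F_j\Big\}$$
is bounded and does not depend on $t$.

Since $L_t\to I$, the maps $\Lambda_t$ converge to the identity, together with their first derivatives, uniformly on bounded subsets of $\{x:x\mathbf 1=1\}$. Therefore
$$t\big(\Lambda_t(x+d/t)-\Lambda_t(x)\big)\to d$$
uniformly over $x\in\Delta(S_\tau)$ and over bounded sets of $d$ with $d\mathbf 1=0$. This proves (5).

It also shows that $t\operatorname{Amb}_t(E)$ converges to $\sup_{d\in\mathcal D}d(E)-\inf_{d\in\mathcal D}d(E)$. The choices of $\pi$ and of the $f_j$ are independent of one another. Observation $j$ contributes 1 to this difference if it leaves $E$ undecided, and 0 otherwise. This proves (4). ∎
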